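# Constructing all convex elicitable risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all convex functionals of a bounded random vector that are elicited by a real-valued scoring function. We assume neither monotonicity, translation invariance nor normalisation, and the score needs no regularity in the forecast. Apart from the constants, these functionals are exactly the thresholds $\inf\{z:\mathbb E[h(z,X)]\le 0\}$, where $h$ is convex in the outcome and becomes convex along lines after a single increasing change of the forecast scale. The change of scale disappears for translation invariant and for positively homogeneous functionals. For monotone functionals of one risk, we determine exactly which behaviour on constants makes it disappear. In every other case we construct a convex elicitable risk measure that has no jointly convex identification function. We also give a necessary and sufficient condition for a score to have a convex minimiser, and a corresponding criterion for star-shapedness.

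*Key words:* Elicitability, convex risk measures, identification functions, cash subadditivity, star-shaped risk measures

## 1. Introduction

Convexity and elicitability are two of the properties most often asked of a law-invariant risk measure. A convex risk measure rewards diversification and leads to tractable portfolio problems. An elicitable one minimises an expected score, so that it can be estimated by regression and its forecasts can be compared (Lambert et al. 2008, Gneiting 2011). Expectiles, the entropic risk measure and $L^p$-norms have both properties. Convexity concerns sums of random variables, whereas elicitability constrains mixtures of distributions, and it is not obvious how the two interact.

Ince et al. (2025) construct risk measures from a score $S$ and relate their properties to those of $h=-\partial_zS$. By part iv) of their main result, Theorem 1, the minimiser is convex if $h$ is jointly convex and every expected score has a strictly increasing derivative. By their Theorem 2, convexity of $h$ in the outcome is necessary. These two conditions do not match. Exact descriptions are known under additional structure. For monotone and translation invariant functionals, Weber (2006), Bellini and Bignozzi (2015) and Delbaen et al. (2016) obtain shortfall risk measures; see Ziegel (2016) for the coherent case. For monotone and positively homogeneous functionals, Aygün et al. (2023, 2025) obtain Orlicz premia. Closest to our method is the theory of quasideviation means, in which an identification function that is continuous in the forecast is given, and $\rho[x]=x$ for constants $x$. There, Páles (1988) characterises convexity by an inequality whose multipliers depend on two forecasts, and Páles and Pasteczka (2023) show that it amounts to joint convexity of a normalised identification function. All these results prescribe the functional on constants. They do not cover general cash-subadditive risk measures (El Karoui and Ravanelli 2009) or general functionals of several risks.

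We remove this restriction. Theorem 1 gives one construction that produces every non-constant convex elicitable functional of a bounded random vector. Continuity and the existence of an identification function are conclusions of the theorem. The main new step shows that the multipliers for all forecasts can be derived from one increasing function, which we call a clock. Theorem 2 gives a condition under which the clock is affine, so that joint convexity is necessary as well as sufficient, and shows that this condition is sharp for monotone functionals of one risk. In particular, the criterion of Páles and Pasteczka does not extend to general functionals. Theorem 3 turns the classification into a necessary and sufficient condition on the score. It replaces the two conditions of Ince et al. by an equivalence, on their domain and without their differentiability assumptions. Theorem 4 gives an equivalence for star-shapedness, the property in part v) of their theorem.

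Section 2 collects definitions and three auxiliary results. Section 3 contains the construction, the characterisation and its consequences. Examples are given in Section 4, star-shaped functionals are treated in Section 5, and Section 6 concludes.

## 2. Convex and elicitable functionals

### 2.1. Preliminaries

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless, let $d\ge1$, and let $L^\infty$ be the space of essentially bounded $\mathbb R^d$-valued random vectors. A random vector is *simple* if it takes finitely many values. For a law-invariant $\rho:L^\infty\to\mathbb R$, we write $\rho[F]$ for its value at the law $F$. The *profile* of $\rho$ is its restriction to constants, and we set
$$r(x):=\rho[x]\quad(x\in\mathbb R^d),\qquad m:=\inf r\in[-\infty,\infty),\qquad I:=(m,\infty).$$

We use the following standard facts. For the last two, see Rockafellar (1970, Theorems 10.7, 8.5 and 8.6).

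- **(C1)** A real-valued convex function on a normed space is continuous on finite-dimensional affine subspaces, and is continuous everywhere if it is bounded above on a ball. If it is not constant, its range is an interval that is unbounded above.
- **(C2)** A real function on $I\times\mathbb R^d$ that is continuous in the first argument and convex in the second is jointly continuous.
- **(C3)** Let $f$ be finite and convex on an open convex set $C\subseteq\mathbb R^n$ with $C+tv\subseteq C$ for all $t\ge0$. Then $\lim_{t\to\infty}f(y+tv)/t$ does not depend on $y\in C$. If this limit is at most $0$, then $f$ is non-increasing in the direction $v$.

The first lemma is the usual Lagrange multiplier rule.

**Lemma 1 (Multipliers).** *Let all functions below be real-valued on a set $T$, and let $\pi$ range over the finitely supported probability measures on $T$.*

*i) Suppose that $f_1,\dots,f_k$ are all negative at some common point, and that $\int f_0\,d\pi\le0$ whenever $\int f_i\,d\pi<0$ for all $i\ge1$. Then $f_0\le\sum_{i\ge1}\alpha_if_i$ for some $\alpha_i\ge0$.*

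*ii) Suppose that $f$ and $g$ each take both signs, and that $\int f\,d\pi<0$ if and only if $\int g\,d\pi<0$. Then $g=\alpha f$ for some $\alpha>0$.*

*Proof.* Item i). The convex hull of $(-f_0,f_1,\dots,f_k)(T)$ misses the open negative orthant. Separation gives a non-zero vector $(\alpha_0,\dots,\alpha_k)\ge0$ with $\alpha_0f_0\le\sum_{i\ge1}\alpha_if_i$. Evaluating at the common point shows that $\alpha_0>0$.

Item ii). By i), $g\le\alpha f$ and $f\le\alpha'g$. Both constants are positive because $f$ and $g$ take positive values. Since $f\le\alpha\alpha'f$ and $f$ takes both signs, $\alpha\alpha'=1$. ∎

The next inequality is well known for lower semicontinuous functionals; see Bellini et al. (2021). To avoid that assumption, we write a centred variable as a difference of two variables with the same law, an idea that goes back to Kwapień (1984).

**Lemma 2 (Conditioning).** *Let $\rho:L^\infty\to\mathbb R$ be convex and law-invariant. Then $\rho\big[\mathbb E[X\mid\mathcal G]\big]\le\rho[X]$ for every simple $X$ and every finite $\sigma$-algebra $\mathcal G\subseteq\mathcal F$.*

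*Proof.* The conditional expectation is obtained by repeatedly averaging over two cells of a partition. So let $X=x_1$ on $B_1$ and $X=x_2$ on $B_2$, for disjoint non-null events $B_1,B_2$. Put $C=B_1\cup B_2$ and $p=\mathbb P(B_1\mid C)$. Let $\bar X$ equal $px_1+(1-p)x_2$ on $C$ and $X$ elsewhere.

Take $U$ uniform on $[0,1)$ conditionally on $C$, and let $U_k$ be the fractional part of $U+kp$. Define
$$X_k:=X1_{C^c}+\big(x_2+(x_1-x_2)1_{\{U_k\ge1-p\}}\big)1_C,\qquad G_k:=(x_1-x_2)U_k1_C.$$
Each $X_k$ has the law of $X$, and each $G_k$ has the law of $G_0$. As $U_{k+1}-U_k=p-1_{\{U_k\ge1-p\}}$, we have $\bar X-X_k=G_{k+1}-G_k$. Hence $n\bar X=\sum_{k<n}X_k+G_n-G_0$, and
$$\rho\Big[\frac{n}{n+2}\bar X\Big]\le\frac{n\rho[X]+\rho[G_0]+\rho[-G_0]}{n+2}.$$
Let $n\to\infty$ and use (C1). ∎

### 2.2. Scores and identification functions

**Definition 1 (Elicitability).** A *score* with action domain $A\subseteq\mathbb R$ is a map $S:A\times\mathbb R^d\to\mathbb R$, Borel in its second argument, such that $S(z,X)$ is integrable for all $z\in A$ and $X\in L^\infty$. We write
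$$R_S[X]:=\operatorname*{arg\,min}_{z\in A}\mathbb E[S(z,X)].$$
The score is *strict at constants* if $R_S[x]$ is a singleton for every $x\in\mathbb R^d$. A law-invariant $\rho$ is a *selection* of $R_S$ if $\rho[X]\in R_S[X]$ for all $X\in L^\infty$. It is *elicitable* if some score satisfies $R_S[X]=\{\rho[X]\}$ for all $X\in L^\infty$.

Nothing is assumed about the dependence of $S$ on $z$.

**Definition 2 (Identification function).** A map $g:I\times\mathbb R^d\to\mathbb R$ is an *identification function* of $\rho$ if, for all $z\in I$ and $X\in L^\infty$, the variable $g(z,X)$ is integrable and
$$\operatorname{sgn}\mathbb E[g(z,X)]=\operatorname{sgn}\big(\rho[X]-z\big).\tag{1}$$

Integrating an identification function produces a score (Osband 1985, Steinwart et al. 2014). We need the following version.

**Lemma 3.** *If $\rho\ge m$ and $\rho$ has a continuous identification function $g$, then $\rho$ is elicitable.*

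*Proof.* Let $w=1$ if $m=-\infty$. Otherwise let $w(t)=\big(1+\max_{|x|\le1/(t-m)}|g(t,x)|\big)^{-1}$. Then $w(t)g(t,x)$ is bounded on bounded subsets of $I\times\mathbb R^d$. Fix $z_0\in I$ and set $S(z,x)=\int_z^{z_0}w(t)g(t,x)\,dt$ for $z$ in the closure of $I$. By Fubini's theorem and (1),
$$\mathbb E[S(z,X)]-\mathbb E[S(\rho[X],X)]=\int_z^{\rho[X]}w(t)\,\mathbb E[g(t,X)]\,dt>0\qquad\text{for }z\ne\rho[X].\qquad∎$$

When $r$ is continuous, subtracting $S(r(x),x)$ makes this score non-negative.

## 3. Constructing convex elicitable functionals

### 3.1. Generators and clocks

**Definition 3 (Generator).** Let $I=(m,\infty)$ with $-\infty\le m<\infty$. A *clock* is a continuous, strictly increasing function $\theta:I\to\mathbb R$ with $\theta(z)\to\infty$ as $z\to\infty$. A map $h:I\times\mathbb R^d\to\mathbb R$ is a *generator* with clock $\theta$ if

- **(G1)** for each $z$, the function $h(z,\cdot)$ is convex and takes both signs;
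- **(G2)** for each $x$, we have $h(z,x)<0$ for all large $z$;
- **(G3)** for all $x,v\in\mathbb R^d$, the map $z\mapsto h(z,x+zv)$ is a convex function of $\theta(z)$.

The functional generated by $h$ is
$$\rho_h[X]:=\inf\{z\in I:\mathbb E[h(z,X)]\le0\}.\tag{2}$$

The lines in (G3) are straight in the variable $z$, while convexity along them is measured in the variable $\theta(z)$. Thus the clock is not a relabelling of the forecasts. For $z_1<z_0<z_2$ in $I$ we always write
$$\lambda:=\frac{z_2-z_0}{z_2-z_1},\qquad\eta:=\frac{\theta(z_2)-\theta(z_0)}{\theta(z_2)-\theta(z_1)}.$$
Then (G3) says that, for all such triples and all $x_1,x_2\in\mathbb R^d$,
$$h\big(z_0,\lambda x_1+(1-\lambda)x_2\big)\le\eta\,h(z_1,x_1)+(1-\eta)\,h(z_2,x_2).\tag{3}$$
A generator with an affine clock is jointly convex. For twice continuously differentiable $h$ and $\theta$ with $\theta'>0$, condition (G3) is the pointwise inequality
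$$\partial_z^2h+2v^\top\nabla_x\partial_zh+v^\top(\nabla_x^2h)v\ \ge\ \frac{\theta''}{\theta'}\big(\partial_zh+v^\top\nabla_xh\big)\qquad\text{for all }v\in\mathbb R^d.$$

**Proposition 1.** *A generator $h$ is continuous, and is non-increasing in $z$. The functional $\rho_h$ is real-valued, non-constant, convex, norm continuous and elicitable. Its profile has infimum $m$, and $h$ is an identification function of $\rho_h$.*

*Proof.* A convex function on an open interval that is unbounded above is continuous, and it is non-increasing if it is eventually negative. By (G2) and (G3) with $v=0$, the map $h(\cdot,x)$ is therefore continuous and non-increasing. Joint continuity follows from (C2).

For large $z$, the function $h(z,\cdot)$ is negative at the vertices of a given cube, and hence on the cube. So $\rho_h$ is bounded above on balls. The function $z\mapsto\mathbb E[h(z,X)]$ is non-increasing, convex in $\theta(z)$ and eventually negative. It thus has at most one zero, which gives (1).

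By (G1) and (3), the set $\{(z,X):\mathbb E[h(z,X)]\le0\}$ is convex. Hence $\rho_h$ is convex with values in $[-\infty,\infty)$. By (G1) and (1), its profile takes values on both sides of every $z\in I$. So the profile is non-constant, has infimum $m$, and is finite at some point $b$. Writing $b=\frac12X+\frac12(2b-X)$ shows that $\rho_h[X]>-\infty$ for every $X$. Continuity follows from (C1), and elicitability from Lemma 3. ∎

### 3.2. Characterisation

Our main result states that this construction is exhaustive. We say that $\rho$ has *convex level sets* if, for every $z$, the finitely supported laws $F$ with $\rho[F]=z$ form a convex set under mixtures.

**Theorem 1.** *For a non-constant law-invariant $\rho:L^\infty\to\mathbb R$, the following are equivalent.*

*i) $\rho$ is convex and elicitable.*

*ii) $\rho$ is convex and is a selection of $R_S$ for a score $S$ that is strict at constants.*

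*iii) $\rho$ is convex and norm continuous, has convex level sets, and satisfies*
$$\rho[x1_B]\to\rho[0]\quad\text{as }\mathbb P(B)\to0,\quad\text{for every }x\in\mathbb R^d.\tag{4}$$

*iv) $\rho=\rho_h$ for a generator $h$.*

The proof uses two lemmas. The first concerns continuity under mixtures. For monotone and translation invariant functionals, compare Delbaen et al. (2016, Propositions 2.1 and 2.5).

**Lemma 4.** *Let $\rho:L^\infty\to\mathbb R$ be convex and law-invariant, and let $x_1,\dots,x_n\in\mathbb R^d$. The map $p\mapsto\rho[\sum_ip_i\delta_{x_i}]$ is lower semicontinuous on the probability simplex, and is continuous at every $p$ with positive entries. If (4) holds, it is continuous on the whole simplex.*

*Proof.* We may assume $n\ge2$. Fix a partition $(B_i)$ with $\mathbb P(B_i)=p_i$. For $q\to p$, choose partitions $(C_i)$ with $\mathbb P(C_i)=q_i$ and $\mathbb P(B_i\cap C_i)=\min(p_i,q_i)$. Put $X=\sum_ix_i1_{B_i}$ and $Y=\sum_ix_i1_{C_i}$. By (C1), $\rho$ is continuous on the space of vectors $\sum_iy_i1_{B_i}$. Lemma 2 gives
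$$\rho[Y]\ge\rho\big[\mathbb E[Y\mid\sigma(B_1,\dots,B_n)]\big]\to\rho[X],$$
which is lower semicontinuity.

If all $p_i>0$, the matrix $Q_{ij}=\mathbb P(B_j\mid C_i)$ tends to the identity. Put $y=Q^{-1}x$. Conditioning $\sum_jy_j1_{B_j}$ on the partition $(C_i)$ gives $Y$. Hence $\rho[Y]\le\rho[\sum_jy_j1_{B_j}]\to\rho[X]$.

For general $p$, we have $Y=X+\sum_{i\ne j}(x_j-x_i)1_{B_i\cap C_j}$. With $N=n(n-1)$ and $0<\varepsilon<1$, convexity gives
$$\rho[Y]\le(1-\varepsilon)\,\rho\Big[\frac X{1-\varepsilon}\Big]+\frac\varepsilon N\sum_{i\ne j}\rho\Big[\frac N\varepsilon(x_j-x_i)1_{B_i\cap C_j}\Big].$$
Under (4), letting $q\to p$ and then $\varepsilon\to0$ yields $\limsup\rho[Y]\le\rho[X]$. ∎

The second lemma produces the clock. Its first step is a multiplier inequality of the kind found by Páles (1988). Its second step uses the classical maximum principle for three-term recurrences (see Hartman 1978). The curve built in the third step is a two-dimensional Chebyshev system (see Karlin and Studden 1966).

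**Lemma 5 (Existence of a clock).** *Let $\rho$ be convex and law-invariant, with non-constant profile $r$. Suppose that for each $z\in I$ there is a convex $g_z:\mathbb R^d\to\mathbb R$ such that $\operatorname{sgn}\mathbb E[g_z(X)]=\operatorname{sgn}(\rho[X]-z)$ for all simple $X$. Then there is $c:I\to(0,\infty)$ such that $h(z,x):=g_z(x)/c(z)$ is a generator.*

*Proof.* Conditions (G1) and (G2) hold for any positive $c$, because $g_z(x)$ has the sign of $r(x)-z$. It remains to obtain (G3).

*Step 1: multipliers for three forecasts.* For $z_1<z_0<z_2$ in $I$, let $M(z_1,z_0,z_2)$ be the set of $(\alpha,\beta)\in[0,\infty)^2$ such that
$$g_{z_0}\big(\lambda x_1+(1-\lambda)x_2\big)\le\alpha\,g_{z_1}(x_1)+\beta\,g_{z_2}(x_2)\qquad\text{for all }x_1,x_2.\tag{5}$$
If $\rho[X_1]<z_1$ and $\rho[X_2]<z_2$, then $\rho[\lambda X_1+(1-\lambda)X_2]<z_0$. So Lemma 1 i), applied on $T=\mathbb R^d\times\mathbb R^d$, shows that $M(z_1,z_0,z_2)$ is non-empty. It is clearly closed.

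Fix $x_2$ with $r(x_2)=z_2$, so that the last term of (5) vanishes. Choosing $x_1$ so that the left side is positive bounds $\alpha$ away from $0$. Choosing $x_1$ with $g_{z_1}(x_1)<0$ bounds $\alpha$ from above. The same argument applies to $\beta$. Thus $M(z_1,z_0,z_2)$ is a compact subset of $(0,\infty)^2$.

*Step 2: finitely many forecasts.* Take $t_0<\dots<t_n$ in $I$, and choose $(\alpha_i,\beta_i)\in M(t_{i-1},t_i,t_{i+1})$ for $0<i<n$. Call $(u_0,\dots,u_n)$ a *subsolution* if
$$u_i\le\alpha_iu_{i-1}+\beta_iu_{i+1}\qquad(0<i<n),$$
and a *solution* if equality holds throughout. By (5), the sequence $u_i=g_{t_i}(x+t_iv)$ is a subsolution for all $x,v$. In particular, if $r(a)<t_0$, then the numbers $e_i:=-g_{t_i}(a)$ are positive and satisfy $e_i\ge\alpha_ie_{i-1}+\beta_ie_{i+1}$.

We claim that a subsolution with $u_j\le0$ and $u_k\le0$, where $j<k$, is non-positive between $j$ and $k$. Otherwise $L:=\max_{j\le i\le k}u_i/e_i$ is positive. The first index $i$ attaining it satisfies $j<i<k$, and
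$$Le_i=u_i\le\alpha_iu_{i-1}+\beta_iu_{i+1}<L(\alpha_ie_{i-1}+\beta_ie_{i+1})\le Le_i,$$
a contradiction.

Since all coefficients are positive, the solutions form a two-dimensional space, parametrised by the values at any two consecutive indices. By the claim, a solution that vanishes at two indices vanishes between them, and hence everywhere. So the values at any two indices can be prescribed freely and determine the solution.

For $j<i<k$ there are therefore numbers $\alpha,\beta$ with $u_i=\alpha u_j+\beta u_k$ for all solutions. By the claim, they are non-negative. Every subsolution satisfies $u_i\le\alpha u_j+\beta u_k$, as one sees by subtracting the solution with the same values at $j$ and $k$. Applying this along the line through $(t_j,x_1)$ and $(t_k,x_2)$ gives $(\alpha,\beta)\in M(t_j,t_i,t_k)$.

*Step 3: all forecasts.* Fix $s_0<s_1$ in $I$. We seek $\gamma:I\to\mathbb R^2$ with $\gamma(s_0)=(1,0)$ and $\gamma(s_1)=(0,1)$ such that, for every triple $z_1<z_0<z_2$,
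$$\gamma(z_0)=\alpha\gamma(z_1)+\beta\gamma(z_2)\quad\text{for some }(\alpha,\beta)\in M(z_1,z_0,z_2).\tag{6}$$
For $t\notin\{s_0,s_1\}$, let $K_t$ be the set of values $\gamma(t)$ that satisfy (6) for the triple formed by $s_0,s_1,t$. By Step 1, it is a continuous image of a non-empty compact set. Let $K_{s_0}$ and $K_{s_1}$ be the prescribed singletons.

Each condition (6) defines a closed subset of the product $\prod_{t\in I}K_t$, which is compact by Tychonoff's theorem. Finitely many of these conditions can be met at once: apply Step 2 to a grid containing $s_0$, $s_1$ and the points involved, and take the $\mathbb R^2$-valued solution with the prescribed values. Hence $\gamma$ exists.

Put $\Delta(s,t)=\det(\gamma(s),\gamma(t))$. By (6),
$$\Delta(z_1,z_0)=\beta\,\Delta(z_1,z_2),\qquad\Delta(z_0,z_2)=\alpha\,\Delta(z_1,z_2).$$
So enlarging an interval $[s,t]$ does not change the sign of $\Delta(s,t)$. As $\Delta(s_0,s_1)=1$, we get $\Delta(s,t)>0$ for all $s<t$.

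It follows that $\gamma(t)$ is non-zero and has an argument $\omega(t)\in(-\pi,\pi)$ with the sign of $t-s_0$. Consequently $0<\omega(t)-\omega(s)<\pi$ for $s<t$. The function $\tau(t):=\sup\omega-\omega(t)$ therefore takes values in $(0,\pi)$ and decreases strictly to $0$. Define
$$c(t):=|\gamma(t)|\sin\tau(t)>0,\qquad\theta(t):=\cot\tau(t).$$
Then $\theta$ increases strictly to $\infty$. Both $c$ and $c\theta$ are fixed linear combinations of the coordinates of $\gamma$, so they satisfy the relation in (6). Solving these two equations gives
$$\frac{\alpha\,c(z_1)}{c(z_0)}=\eta,\qquad\frac{\beta\,c(z_2)}{c(z_0)}=1-\eta.$$
Dividing (5) by $c(z_0)$ now gives (3).

*Step 4: continuity of $\theta$.* Suppose that $\theta(z_0+)>\theta(z_0)$. Fix $z_1<z_0$ in $I$ and points $a,b$ with $r(a)<z_1$ and $r(b)>z_0$. Choose points $y_n$ on the segment $[a,b]$ with $r(y_n)$ decreasing strictly to $z_0$. Along a subsequence, $y_n\to y$ with $r(y)=z_0$. Apply (3) with $z_2=r(y_n)$, $x_1=a$ and $x_2=y_n$. Then $\lambda\to0$, while $\eta$ tends to some $\eta_\infty>0$. In the limit,
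$$0=h(z_0,y)\le\eta_\infty h(z_1,a)<0,$$
which is impossible. A jump from the left is excluded in the same way, with $z_2$ fixed, $x_2=a$, $x_1=y_n$ and $z_1=r(y_n)\uparrow z_0$. ∎

*Proof of Theorem 1.* Clearly i) implies ii). By Proposition 1, iv) implies i).

**ii) implies iii).** We first prove (4). By (C1), $A$ contains $(r(0),\infty)$. Write $z_p(x)=\rho[x1_B]$ when $\mathbb P(B)=p$, and put
$$\kappa(x):=\limsup_{p\downarrow0}z_p(x).$$
By Lemma 4, $z_p(x)$ is continuous in $p\in(0,1)$, and $\liminf_{p\downarrow0}z_p(x)\ge r(0)$. If $C$ is disjoint from $B$ and $\mathbb P(C)=1/2$, then $x1_B=\frac12(2x1_{B\cup C})+\frac12(-2x1_C)$. So
$$z_p(x)\le\tfrac12z_{p+1/2}(2x)+\tfrac12z_{1/2}(-2x)\qquad(p<1/2),$$
and $\kappa$ is finite. As an upper limit of convex functions, $\kappa$ is convex. Since $\kappa(0)=r(0)$, it suffices to show that $\kappa$ is constant.

Let $s(z):=S(z,0)-S(r(0),0)$, which is positive for $z\ne r(0)$. Compare the optimal forecast $z_p(x)$ with the forecast $r(0)$, and use $S(z_p(x),x)\ge S(r(x),x)$. This gives
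$$0\le s(z_p(x))\le\frac p{1-p}\big(S(r(0),x)-S(r(x),x)\big)\longrightarrow0\qquad(p\downarrow0).$$

Suppose that $\kappa$ is not constant. By (C1), every $z^*>r(0)$ then equals $\kappa(x)$ for some $x$. Since $s(z^*)>0$, we have $z_p(x)\ne z^*$ for small $p$. By continuity, $z_p(x)$ then stays on one side of $z^*$. For each small $\delta$, the set $\{z_p(x):0<p<\delta\}$ is an interval on that side with $z^*$ in its closure. Hence $s$ has a one-sided limit equal to $0$ at every $z^*>r(0)$.

Every point of $E_n:=\{z>r(0):s(z)\ge1/n\}$ is therefore an endpoint of an open interval disjoint from $E_n$. So each $E_n$ is countable. This is impossible, because $\bigcup_nE_n=(r(0),\infty)$. Thus (4) holds, and by Lemma 4, $\rho$ is continuous along mixtures of finitely supported laws.

Next we prove that the level sets are convex. The profile is not constant, since otherwise one forecast would be strictly best for every outcome and $\rho$ would be constant. So $r(\mathbb R^d)$ is an interval that is unbounded above and contains $I$. By Lemma 2, it contains $\rho[F]$ for every finitely supported $F$. If $r(x)\in R_S[F]$, then $r(x)$ is the only minimiser for $(1-p)F+p\delta_x$ when $p>0$. Letting $p\downarrow0$ gives $\rho[F]=r(x)$. Therefore
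$$R_S[F]\cap r(\mathbb R^d)=\{\rho[F]\}\qquad\text{for finitely supported }F.\tag{7}$$
A common minimiser for two laws is a minimiser for their mixtures, so (7) gives convex level sets.

For norm continuity we use the standard order-sensitivity argument (see Lambert et al. 2008, Steinwart et al. 2014). Let $z<z'$ be in $I$, and put $D=S(z,\cdot)-S(z',\cdot)$. For finitely supported $F$,
$$\rho[F]\le z\ \Longrightarrow\ \int D\,dF<0,\qquad\rho[F]\ge z'\ \Longrightarrow\ \int D\,dF>0.\tag{8}$$
To prove the first implication, take $x'$ with $r(x')=z'$. By continuity, some $G=(1-p)F+p\delta_{x'}$ with $p<1$ has $\rho[G]=z$. By (7), $\int D\,dG<0$ and $D(x')>0$, so $\int D\,dF<0$. The second implication is symmetric.

Now fix $z>\max_{|x|\le1}r(x)$. By (8), $S(z,x)<S(z',x)$ for all $z'>z$ and $|x|\le1$. Hence $\rho\le z$ on the unit ball of $L^\infty$, and $\rho$ is continuous by (C1).

**iii) implies iv).** If $r$ were constant, convex level sets would make $\rho$ constant on simple vectors, and hence everywhere by continuity. So $r$ is not constant. Fix $z\in I$ and points $a,b$ with $r(a)<z<r(b)$. We construct $g_z$ by separation, as in Weber (2006) and Delbaen et al. (2016).

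Let $T$ be a finite set containing $a$ and $b$. On the simplex of laws on $T$, the functional $\rho$ is continuous by Lemma 4. Along each segment its level sets are intervals, so it is monotone there. Thus $\{\rho<z\}$ and $\{\rho\ge z\}$ are complementary non-empty convex sets. There is a non-zero $g:T\to\mathbb R$ with $\int g\,dF\le0$ on the first and $\int g\,dF\ge0$ on the second.

These two sets are relative neighbourhoods of $\delta_a$ and $\delta_b$, respectively. So $g(a)=0$ would force $g\le0$, and then $g(b)=0$. Likewise $g(b)=0$ would force $g\ge0$, and then $g(a)=0$. Either case gives $g=0$, and therefore $g(a)<0<g(b)$. If $\rho[F]<z$, the same holds after mixing in a little of $\delta_b$, so $\int g\,dF<0$. We have shown that
$$\rho[F]<z\iff\int g\,dF<0.$$
Normalise by $g(a)=-1$. By Lemma 1 ii), the functions obtained for different $T$ are compatible. They define $g_z:\mathbb R^d\to\mathbb R$ for which this equivalence holds for all finitely supported $F$.

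To see that $g_z$ is convex, take $p\in(0,1)$ and $t>pg_z(x)+(1-p)g_z(y)$. Choose a non-negative measure $\sigma$ on $\{a,b\}$ with $\int g_z\,d\sigma=-t$. After normalisation, the law $p\delta_x+(1-p)\delta_y+\sigma$ has $\rho<z$. By Lemma 2, so does $\delta_{px+(1-p)y}+\sigma$. Hence $g_z(px+(1-p)y)<t$.

For simple $X$, put $X_\varepsilon=(1-\varepsilon)X+\varepsilon a$. By convexity and (C1), $\rho[X]\le z$ if and only if $\rho[X_\varepsilon]<z$ for all $\varepsilon\in(0,1]$. In the same way, $\mathbb E[g_z(X)]\le0$ if and only if $\mathbb E[g_z(X_\varepsilon)]<0$ for all such $\varepsilon$. So $\mathbb E[g_z(X)]$ has the sign of $\rho[X]-z$.

Lemma 5 now gives a generator $h$. For simple $X$, Lemma 2 gives $\rho[X]\ge r(\mathbb E[X])\ge m$, so $\rho[X]=\rho_h[X]$. Both functionals are norm continuous and simple vectors are dense. Hence $\rho=\rho_h$. ∎

### 3.3. Properties

We next ask when the clock can be dispensed with. Call $z\in I$ a *flat level* of $r$ if there are $y,v\in\mathbb R^d$ such that $r(y+tv)=t$ for all $t$ near $z$. The following lemma adapts the comparison of one-sided derivatives in Páles and Pasteczka (2023, Theorem 2.2).

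**Lemma 6.** *Let $h$ be a generator with clock $\theta$, and let $r$ be the profile of $\rho_h$. Suppose that $r(y+zv)=z$ for all $z$ in an open interval $J\subseteq I$. Let $p^+(z)$ be the right derivative at $0$ of $f_z(t):=h(z,y+(z+t)v)$. Then $p^+>0$ on $J$, and both $1/p^+$ and $\theta/p^+$ are affine on $J$.*

*Proof.* The convex function $f_z(t)$ has the sign of $t$ for $t$ near $0$. So its one-sided derivatives at $0$ satisfy $0<p^-(z)\le p^+(z)<\infty$. For $z_1<z_0<z_2$ in $J$, inequality (3) gives
$$f_{z_0}(\lambda t)\le\eta f_{z_1}(t),\qquad f_{z_0}((1-\lambda)t)\le(1-\eta)f_{z_2}(t).$$
Letting $t\to0$ from either side in the first inequality yields
$$\lambda p^+(z_0)\le\eta p^+(z_1),\qquad\lambda p^-(z_0)\ge\eta p^-(z_1).$$
Hence $p^+/p^-$ is non-increasing on $J$. The second inequality shows in the same way that it is non-decreasing. So the ratio is constant, and all these inequalities between derivatives are equalities. With $q=1/p^+$, they read
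$$\lambda q(z_1)=\eta q(z_0),\qquad(1-\lambda)q(z_2)=(1-\eta)q(z_0).$$
Adding them shows that $q$ is affine. Adding them with weights $\theta(z_1)$ and $\theta(z_2)$ shows that $q\theta$ is affine. ∎

**Theorem 2.** *Let $r:\mathbb R^d\to\mathbb R$ be convex and non-constant.*

*i) Suppose that every level of $r$ is flat. Then each convex elicitable functional with profile $r$ has a unique generator up to a positive constant factor. Its clock is affine, so the generator is jointly convex.*

*ii) Suppose that $d=1$, that $r$ is non-decreasing, and that some level of $r$ is not flat. Then there is a monotone, convex and elicitable functional with profile $r$ that has no jointly convex identification function.*

For a non-decreasing profile on $\mathbb R$, all levels are flat exactly when $r$ is affine on $\{r>m\}$. These are therefore the only such profiles for which jointly convex identification functions produce all convex elicitable functionals.

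*Proof.* Item i). By Lemma 6, $\theta$ is locally a ratio of two affine functions. Rational functions that agree on an interval coincide, so $\theta$ is one such ratio on all of $I$. As $\theta(z)\to\infty$, it is affine. Lemma 6 then forces $p^+$ to be constant on each interval $J$ to which it applies. By Lemma 1 ii), two generators of the same functional differ by a positive factor $c(z)$, and so do their functions $p^+$. Hence $c$ is locally constant, and thus constant.

Item ii). Let $\xi:I\to\mathbb R$ be the inverse of $r$ on $\{r>m\}$. It is increasing and concave, and it is not affine. So $\nu:=-\xi''$ is a non-zero positive Radon measure on $I$. Choose an affine function $L\ge\xi$ and put $k:=2L-\xi+1$. Then $k\ge\xi+1$ and $k''=\nu$. Let $\psi(t)=t$ for $t\le0$ and $\psi(t)=e^t-1$ for $t\ge0$. Define
$$g(z,x):=\max\Big\{\psi\big(x-\xi(z)\big),\ \frac{x-k(z)}2\Big\},\qquad\rho[X]:=\inf\{z\in I:\mathbb E[g(z,X)]\le0\}.\tag{9}$$
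The function $g$ is continuous, and is convex and strictly increasing in $x$. If the second term attains the maximum, then $t=x-\xi(z)$ satisfies $t\le\psi(t)\le(t-1)/2$. In that case $t\le-1$ and $g\le-1$. It follows that $g(z,x)$ always has the sign of $x-\xi(z)$, which is the sign of $r(x)-z$. Hence $\rho$ is monotone and real-valued, with profile $r$.

*An inequality along lines.* We claim that every $u(z)=g(z,x+zv)$ satisfies
$$u''\ge u\,\nu\qquad\text{in the sense of distributions on }I.\tag{10}$$
Write $u=\max\{u_1,u_2\}$ according to (9). We have $u_1=\psi(w)$, where $w(z)=x+zv-\xi(z)$ is convex with $w''=\nu$. The function $\psi'$ is non-decreasing and locally Lipschitz, and $\psi'\ge\psi+1$. The product rule applied to $u_1'=\psi'(w)w'$ thus gives
$$u_1''\ge\psi'(w)\,\nu\ge(u_1+1)\,\nu.$$
Also $u_2''=-\nu/2$.

Near a point where $u_1=u$, we have $u_1+1\ge u$. Near a point where $u_2=u$, we have $u\le-1/2$. So each branch that attains the maximum at a given point satisfies $u_j''\ge u\nu$ near that point. Let $\Phi$ be a continuous function with $\Phi''=u\nu$. Then $u-\Phi$ is locally a maximum of convex functions, and is therefore convex. This proves (10).

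*Convexity and elicitability.* A continuous function that satisfies (10) and is non-positive at two points is non-positive between them. Otherwise it would be positive and convex on an interval at whose ends it vanishes. By Fubini's theorem, $z\mapsto\mathbb E[g(z,Y+zV)]$ satisfies (10) for all $Y,V\in L^\infty$. Together with convexity of $g$ in $x$, this shows that $\{(z,X):\mathbb E[g(z,X)]\le0\}$ is convex. So $\rho$ is convex.

For fixed $X$, this set contains $(z,X)$ for all large $z$, and hence for all $z>\rho[X]$. If $z>\rho[X]$, then $z>\rho[X+\varepsilon]$ for some $\varepsilon>0$ by (C1). Thus $\mathbb E[g(z,X)]<\mathbb E[g(z,X+\varepsilon)]\le0$. If $z<\rho[X]$, then $\mathbb E[g(z,X)]>0$ by definition. The case $z=\rho[X]\in I$ follows by continuity. So $g$ is an identification function, and $\rho$ is elicitable by Lemma 3.

*Failure of joint convexity.* By Lemma 1 ii), every identification function of $\rho$ has the form $c(z)g(z,x)$ with $c>0$. Suppose that one of them is jointly convex. Its slope as $x\to-\infty$ is $c(z)/2$, so $c$ is constant by (C3). For $z$ in a compact interval and $x$ sufficiently negative, it equals $c\,(x-k(z))/2$. Hence $k$ is concave, which contradicts $k''=\nu\ne0$. ∎

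Monotonicity, translation invariance and positive homogeneity can be read off from any generator. Monotonicity refers to the componentwise order. Given $e\in\mathbb R^d$, we call $\rho$ *translation invariant along $e$* if $\rho[X+te]=\rho[X]+t$ for all $X$ and all $t\in\mathbb R$.

**Proposition 2.** *Let $h$ be a generator, and let $\rho=\rho_h$ have profile $r$.*

*i) $\rho$ is monotone if and only if $r$ is non-decreasing, if and only if every $h(z,\cdot)$ is non-decreasing.*

*ii) $\rho$ is translation invariant along $e$ if and only if $r(te)=r(0)+t$ for all $t$, if and only if $I=\mathbb R$ and $h(z,x)=\ell(x-ze)$ for a convex $\ell$.*

*iii) $\rho$ is positively homogeneous if and only if $m\in\{0,-\infty\}$ and $h(tz,tx)=t\,h(z,x)$ for all $t>0$, $z\in I$ and $x\in\mathbb R^d$. In this case $h$ is jointly convex.*

*Proof.* In each item, the condition on $h$ gives the property of $\rho$ directly from (2). In i) and ii), the property of $\rho$ gives that of $r$. We prove the remaining implications.

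Item i). Take $a$ with $r(a)<z$, and let $v\le0$. Then $h(z,a+tv)<0$ for all $t\ge0$. By (C3), $h(z,\cdot)$ is non-increasing in the direction $v$.

Item ii). Here $I=\mathbb R$ and all levels are flat, so $h$ is jointly convex by Theorem 2. It vanishes on a line with direction $(1,e)$. By (C3), it is constant in this direction, so $h(z,x)=h(0,x-ze)$.

Item iii). Let $\rho$ be positively homogeneous. Then $m\in\{0,-\infty\}$. Choose $v$ with $r(v)=1$, and apply Lemma 6 with $y=0$ and $J=(0,\infty)$. Since $\theta(z)\to\infty$, the function $p^+$ is constant and $\theta$ is affine on $J$. For fixed $t,z>0$, Lemma 1 ii) gives $h(tz,t\,\cdot)=c\,h(z,\cdot)$ for some $c>0$. Taking right derivatives at $zv$ in the direction $v$ gives $t\,p^+(tz)=c\,p^+(z)$, so $c=t$. This settles the case $m=0$.

If $m=-\infty$, continuity shows that $h(0,\cdot)$ is positively homogeneous. Apply (3) with $z_0=0$, $x_1=0$ and $x_2=tx$, and divide by $t$:
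$$(1-\lambda)\,h(0,x)\le\frac\eta t\,h(z_1,0)+(1-\eta)\,h(z_2/t,x).$$
Let $t\to\infty$. As $h(0,\cdot)$ takes both signs, we get $\eta=\lambda$ for all $z_1<0<z_2$. So $\theta$ is affine on $\mathbb R$. Finally, apply Lemma 6 on $(-\infty,0)$, with $y=0$ and $v$ such that $r(-v)=-1$. Again $p^+$ is constant, and homogeneity for $z<0$ follows as before. ∎

### 3.4. Representation of the scores

We now decide, for a given score, whether its minimiser is convex. Integral representations of scores go back to Osband (1985); see Steinwart et al. (2014) for continuous functionals. We include a proof because no regularity of $S$ is assumed here. Integrals against $dH$ are Riemann–Stieltjes integrals.

**Theorem 3.** *Let $S$ be a score whose action domain $A$ is an open interval. Suppose that $S$ is strict at constants, and that every $z\in A$ is the minimiser for some constant. Let $\mathcal X\supseteq L^\infty$ be a linear space of random vectors such that $S(z,X)$ is integrable for all $z\in A$ and $X\in\mathcal X$. The following are equivalent.*

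*i) $R_S$ has a convex selection on $L^\infty$.*

*ii) $R_S$ is single-valued and convex on $\mathcal X$.*

*iii) $A$ is unbounded above, and there are a generator $h$ on $A\times\mathbb R^d$ and a strictly increasing $H:A\to\mathbb R$ such that*
$$S(z,x)-S(z',x)=\int_z^{z'}h(t,x)\,dH(t)\qquad\text{for all }z<z'\text{ in }A\text{ and }x\in\mathbb R^d.\tag{11}$$

*Proof.* Clearly ii) implies i).

Assume i). The selection is non-constant, so by Theorem 1 it equals $\rho_h$ for a generator $h$. Since $A=r(\mathbb R^d)$ is open, $A=I$. Fix a compact interval $J\subset I$ and points $a,b$ with $r(a)<\min J$ and $r(b)>\max J$. For $z<z'$ in $J$, put $D=S(z,\cdot)-S(z',\cdot)$. By (8) and Lemma 1 i), there are $\alpha,\beta\ge0$ with
$$\beta\,h(z',\cdot)\le D\le\alpha\,h(z,\cdot).$$
By (8), $D(b)>0$. So $\alpha>0$, and $G:=-S(\cdot,b)$ is strictly increasing on $J$. Evaluating the two bounds at $a$ and at $b$ gives
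$$\frac{h(z,a)}{h(z',a)}\le\frac\beta\alpha\le\frac{h(z,b)}{h(z',b)}.$$
Hence $\beta/\alpha\to1$ as $z'-z\to0$, uniformly on $J$. For each fixed $x$ we obtain $D(x)/\alpha=h(z,x)+o(1)$, and therefore
$$D(x)=\Big(\frac{h(z,x)}{h(z,b)}+o(1)\Big)\big(G(z')-G(z)\big),$$
again uniformly on $J$. Summing over partitions whose mesh tends to $0$ gives (11) on $J$, with $dH=dG/h(\cdot,b)$. Equation (11) at $x=b$ determines $H$ on $J$ up to an additive constant. So the functions obtained on an increasing sequence of intervals fit together, and iii) follows.

Assume iii). As $h$ is non-increasing in $z$,
$$\big(H(z')-H(z)\big)h(z',x)\le S(z,x)-S(z',x)\le\big(H(z')-H(z)\big)h(z,x).\tag{12}$$
So $h(z,X)$ is integrable for all $z\in A$ and $X\in\mathcal X$. The function $U(z)=\mathbb E[h(z,X)]$ is non-increasing and convex in $\theta(z)$. For each $x$, the value $h(z,x)$ is negative for large $z$. By (12), it is positive when $z$ lies below the minimiser for $x$. By monotone convergence, $U$ takes both signs, and so it has exactly one zero.

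Apply (12) on the two halves of an interval lying on one side of this zero. This shows that the expected score decreases strictly up to the zero and increases strictly after it. The zero is thus the unique minimiser. By (G1) and (3), it is a convex function of $X\in\mathcal X$. ∎

Ince et al. (2025) use the multiplicative scores $S(z,x)=\phi(|x-z|)\mu(z,x)$, where $\phi$ is a Young function and $0\le\mu\le1$. These scores vanish exactly on the diagonal, and they are integrable on the Orlicz heart $H^\phi$. The next result applies to them with $\mathcal X=H^\phi$.

**Corollary 1.** *Let $S:\mathbb R^2\to[0,\infty)$ be a score that vanishes exactly on the diagonal, and let $\mathcal X$ be as in Theorem 3. Then $R_S$ has a convex selection on $L^\infty$ if and only if*
$$S(z,x)=\int_z^x\ell(x-t)\,dH(t)$$
*for a strictly increasing $H$ and a convex $\ell$ with $\operatorname{sgn}\ell(t)=\operatorname{sgn}t$. In that case $R_S$ is single-valued, convex, monotone and translation invariant on $\mathcal X$.*

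*Proof.* Every selection has profile $r(x)=x$. If a selection is convex, Proposition 2 shows that its generator is $\ell(x-z)$, with $\ell$ convex and non-decreasing. The sign condition is (1) at constants, and the formula is (11). Conversely, for $\ell$ as in the statement, $\ell(x-z)$ is a generator, so Theorem 3 applies. The minimiser is then the unique root of $\mathbb E[\ell(X-z)]=0$, which is monotone and translation invariant in $X$. ∎

For continuously differentiable $H$, we have $-\partial_zS(z,x)=H'(z)\ell(x-z)$. This is convex in $x$ for every such $H$, but by (C3) it is jointly convex only when $H$ is affine. So the sufficient condition of Ince et al. covers only the case of affine $H$. The corollary also shows that if the smallest or the largest minimiser is a convex functional, then there are no ties.

## 4. Examples: familiar and novel

**Example 1 (Affine clocks).** For a non-constant convex $f$, the generator $h(z,x)=f(x)-z$ on $(\inf f,\infty)\times\mathbb R^d$ gives $\mathbb E[f(X)]$. The generators $\ell(x-ze)$ give shortfall risk measures. For $d=1$ and $e=1$, these include the convex expectiles and the entropic risk measure.

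**Example 2 (Elicitable norms).** Let $\ell$ be convex and non-constant with $\ell(0)<0$. Then $h(z,x)=z\,\ell(x/z)$ is a generator on $(0,\infty)\times\mathbb R^d$, and
$$\rho_h[X]=\inf\{z>0:\mathbb E[\ell(X/z)]\le0\}.$$
By Theorem 1 and Proposition 2 iii), these Luxemburg functionals are the only non-zero, non-negative, sublinear and elicitable functionals. This is a counterpart, for random vectors and without monotonicity, of the characterisations of Orlicz premia by Aygün et al. (2023, 2025).

**Example 3 (A risk measure that needs a non-affine clock).** Let $r(x)=\max\{x,x/2\}$, so that a sure loss counts fully and a sure gain counts by half. Write $z^\pm=\max\{\pm z,0\}$. In the proof of Theorem 2 ii), we have $\xi(z)=z-z^-$ and $\nu=\delta_0$. The choice $L(z)=z$ gives $k(z)=1+z^+$, and hence
$$\rho[X]=\inf\Big\{z\in\mathbb R:\ \mathbb E\Big[\max\Big\{\psi(X-z+z^-),\ \frac{X-1-z^+}2\Big\}\Big]\le0\Big\}.$$
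This functional is monotone, convex and elicitable, and $\rho[0]=0$. The convex function $t\mapsto\rho[X+t]$ is bounded above by $r(\|X\|_\infty+t)$, so its slopes are at most $1$. Thus $\rho$ is cash subadditive: $\rho[X+t]\le\rho[X]+t$ for $t\ge0$.

None of its identification functions is jointly convex. With $g$ as in (9), a generator and its clock are
$$h(z,x)=\frac{g(z,x)}{1+z^-},\qquad\theta(z)=\frac z{1+z^-}.$$
Indeed, the functions $1+z^-$ and $z$ satisfy (10) with equality. Subtract from $u(z)=g(z,x+zv)$ the linear combination of them that agrees with $u$ at $z_1$ and $z_2$. The difference satisfies (10), so it is non-positive on $[z_1,z_2]$. This is inequality (3).

## 5. Extension to star-shaped functionals

A functional is *star-shaped* if $\rho[\lambda X]\le\lambda\rho[X]$ for all $X$ and all $\lambda\in[0,1]$; see Castagnoli et al. (2022). For a convex functional this just means $\rho[0]\le0$, so we now drop convexity. Theorem 1 v) of Ince et al. (2025) derives star-shapedness from that of an identification function. A simpler form of the argument in Lemma 5 gives a converse.

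**Theorem 4.** *Let $\rho:L^\infty\to\mathbb R$ be law-invariant, with a profile that is unbounded above and below. Let $g$ be a continuous identification function of $\rho$. Then $\rho$ is star-shaped if and only if there is a continuous $c:\mathbb R\setminus\{0\}\to(0,\infty)$ such that $h(z,x):=c(z)g(z,x)$ satisfies*
$$h(\lambda z,\lambda x)\le\lambda\,h(z,x)\qquad\text{for all }z\ne0,\ x\in\mathbb R^d,\ \lambda\in(0,1].\tag{13}$$

*Proof.* Suppose that (13) holds. For non-zero $z>\rho[X]$ we get $\mathbb E[h(\lambda z,\lambda X)]<0$, so $\rho[\lambda X]<\lambda z$. Hence $\rho[\lambda X]\le\lambda\rho[X]$ for $\lambda\in(0,1]$. Taking $X=0$ gives $\rho[0]\le0$, which is the case $\lambda=0$.

Conversely, let $\rho$ be star-shaped. Fix $\epsilon\in\{-1,1\}$ and put $f_t(y)=g(\epsilon t,ty)$ for $t>0$. Each $f_t$ takes both signs. For $s<t$, the inequality $\rho[tY]<\epsilon t$ implies $\rho[sY]<\epsilon s$. By Lemma 1 i), the set
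$$M(s,t):=\{\alpha\ge0:f_s\le\alpha f_t\}$$
is non-empty. It is a compact subset of $(0,\infty)$, since $f_s$ takes a positive value and $f_t$ a negative one. Moreover, $M(s,t)\,M(t,u)\subseteq M(s,u)$ for $s<t<u$.

On a finite grid containing $1$, multiply chosen multipliers of consecutive points. This gives a positive function $\gamma$ with $\gamma(1)=1$ and $\gamma(t)/\gamma(s)\in M(s,t)$ for all grid points $s<t$. Each value $\gamma(t)$ lies in a compact subset of $(0,\infty)$ that does not depend on the grid. By Tychonoff's theorem, such a function $\gamma$ exists on all of $(0,\infty)$. Thus $t\mapsto\gamma(t)f_t(y)$ is non-decreasing for every $y$.

Given $t_0>0$, choose $y_\pm$ with $f_{t_0}(y_-)<0<f_{t_0}(y_+)$. For $s<t$ near $t_0$,
$$\frac{f_s(y_+)}{f_t(y_+)}\le\frac{\gamma(t)}{\gamma(s)}\le\frac{f_s(y_-)}{f_t(y_-)},$$
so $\gamma$ is continuous. Set $c(\epsilon t)=t\gamma(t)$. For $z=\epsilon t$ and $x=ty$,
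$$h(\lambda z,\lambda x)=\lambda t\,\gamma(\lambda t)f_{\lambda t}(y)\le\lambda t\,\gamma(t)f_t(y)=\lambda\,h(z,x).$$
Doing this for both signs $\epsilon$ defines $c$ on $\mathbb R\setminus\{0\}$. ∎

Both the factor $c$ and the exclusion of $z=0$ are needed. The score $(x-z)^4$ has a positively homogeneous, and hence star-shaped, minimiser. Yet $g(z,x)=4(x-z)^3$ violates $g(\lambda z,\lambda x)\le\lambda g(z,x)$ whenever $x<z$ and $0<\lambda<1$. At $z=0$, no positive factor can repair this. The example also shows that the necessary condition in Theorem 2 iii) of Ince et al. (2025) needs to be modified as in (13).

## 6. Conclusion

The non-constant convex elicitable functionals of a bounded random vector are exactly those generated by a function that is convex in the outcome and convex along lines with respect to a clock. The clock is affine for translation invariant and for positively homogeneous functionals, which explains why it does not appear in earlier classifications. It cannot be avoided in general, even for monotone cash-subadditive risk measures. The classification also gives an exact criterion for convexity at the level of the score. Our results concern real-valued scores and outcomes ranging over all of $\mathbb R^d$. They do not cover the infinite loss functions of Delbaen et al. (2016), or the means on proper subintervals treated by Páles and Pasteczka (2023).
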